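# Optimal Rates for Confounding Strength at Every Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounding strength describes how much of a regression vector is due to hidden common causes. Rendsburg et al. (2024) estimate it consistently under independent causal mechanisms, provided that the covariance of the features is well conditioned and has a non-degenerate limiting spectrum. We remove both conditions. For every covariance spectrum we determine the minimax error, up to constant factors in the error and the sample size, and we attain it with an explicit estimator. The rate is $d^{-1/2}$ in their setting. Close to isotropy, unknown eigenvectors can turn a solvable problem into an impossible one.

## 1 Introduction

Regression coefficients are often read as causal effects. Suppose, for example, that we regress the yield $y$ of a field on $d$ soil measurements $x$. Drainage and past weather may act on both, so the fitted coefficients mix the effect of the soil with that of unrecorded factors. Before changing the soil, we would like to know how large the second part is.

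Janzing and Schölkopf (2018) estimate this *confounding strength* in a linear model with independent, isotropic mechanisms. Confounding pulls the regression vector towards directions in which the features vary little, which is visible when $d$ is large. Rendsburg et al. (2024) show that the resulting plug-in estimator is generally biased when $d/n\to\gamma\in(0,1)$. Their main theorem gives a corrected estimator that converges almost surely. It assumes that confounding is present and that the spectrum of the covariance $\Sigma$ has a non-degenerate limit in a compact subset of $(0,\infty)$. They leave finite-sample guarantees and rates open.

These spectral conditions exclude decaying eigenvalues, covariances with a few spikes, and nearly isotropic covariances. We ask how accurately confounding strength can be estimated for an *arbitrary* invertible $\Sigma$. Our contributions are as follows:

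- We give a closed-form estimator with a non-asymptotic error bound for every $\Sigma$ and all $d/n\le\gamma_0<1$ (Theorem 13). In the setting of Rendsburg et al. it has the optimal rate $d^{-1/2}$, also without confounding and under pure confounding.
- We prove a minimax lower bound for each individual spectrum (Theorem 11). A second estimator matches it for all spectra at once, up to a constant factor in the sample size (Theorem 17).
- We find the minimax rate for known $\Sigma$ (Theorem 10), which can be much smaller. If $n\asymp d$ and the eigenvalues of $\Sigma^{-1}$ are $1\pm a$ in equal numbers, consistency requires $a\gg d^{-1/2}$ for known $\Sigma$ and $a\gg d^{-1/4}$ for unknown $\Sigma$. Both thresholds are sharp.

Section 2 reviews earlier work and Section 3 sets up the model and tools. Section 4 treats known covariances and the lower bounds. Section 5 constructs the estimators, and Section 6 discusses what remains open. The longer proofs are in the appendix.

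## 2 Related work

Janzing and Schölkopf (2017) define confounding strength and estimate it for a scalar confounder. Liu and Chan (2018) detect such a confounder from the first moment of a spectral measure. Janzing and Schölkopf (2018) introduce the multivariate model used here and bound the fluctuations of its log-likelihood when population quantities are given. They also note that the denominator of the confounding strength is close to the squared norm of the regression vector, which we use. Janzing (2019) and Vankadara et al. (2022) relate confounding strength to regularization. The closest result to ours is the consistency theorem of Rendsburg et al. (2024). We know of no published sample-based rate or minimax lower bound for this problem.

The cost of an unknown covariance has been studied for explained variance when $d>n$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). The cost found here already occurs for $n>d$ and without noise.

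Several of our techniques come from elsewhere. Quadratic forms that cancel a nuisance variance component go back to Rao (1971). The trace correction in Section 5.1 is a finite-sample form of limits that Rendsburg et al. derive from Ledoit and Péché (2011). Taking eigenvectors and eigenvalues from different parts of the sample is due to Abadir et al. (2014) and Lam (2016). Curvature bounds for weakly tilted Haar measures are a known tool for matrix integrals (Collins et al., 2009; Anderson et al., 2010). We apply them to a posterior distribution.

## 3 Preliminaries

Section 3.1 describes the model and the quantities that govern the rates. Section 3.2 collects the standard results that we use.

### 3.1 The causal model and its spectral parameters

Let $M\in\mathbb R^{d\times l}$ have rank $d$. The structural equations are
$$z\sim\mathcal N(0,I_l),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\qquad x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon .$$
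Write $\Sigma=MM^T$, $\Omega=\Sigma^{-1}$, $\tau=\frac1d\operatorname{Tr}\Omega$ and $\delta=M^{+T}\alpha$. Gaussian conditioning gives $y\mid x\sim\mathcal N(x^T\tilde\beta,\tilde\sigma^2)$, where $\tilde\beta=\beta+\delta$ and $\tilde\sigma^2=\sigma^2+\|(I-M^+M)\alpha\|^2$. The confounding strength is
$$\zeta=\frac{\|\delta\|^2}{\|\beta\|^2+\|\delta\|^2}.$$
We observe $n$ samples $X\in\mathbb R^{d\times n}$, $Y\in\mathbb R^n$ and put
$$\hat\Sigma=\tfrac1nXX^T,\qquad\hat\beta=(XX^T)^{-1}XY,\qquad\hat\sigma^2=\|Y-X^T\hat\beta\|^2/(n-d).$$

**Assumption 1.** Fix $\gamma_0<1$ and $\kappa_0<\infty$.

- **(A1)** The mechanisms $\alpha\sim\mathcal N(0,\sigma_\alpha^2I_l)$ and $\beta\sim\mathcal N(0,\sigma_\beta^2I_d)$ are drawn once and independently, and $s:=\sigma_\beta^2+\tau\sigma_\alpha^2>0$.
- **(A2)** $d/n\le\gamma_0$.
- **(A3)** The noise ratio $\tau\,\mathbb E\tilde\sigma^2/(ns)$ is at most $\kappa$, where $0\le\kappa\le\kappa_0$.

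There is no condition on $\Sigma$. Up to the factor $1-(d+1)/n$, the noise ratio is $\mathbb E\|\hat\beta-\tilde\beta\|^2/\mathbb E\|\tilde\beta\|^2$. It is bounded in the setting of Rendsburg et al. Under (A1), the variables $\beta$, $\delta\sim\mathcal N(0,\sigma_\alpha^2\Omega)$, $\tilde\sigma$ and $X$ are independent.

Let $\mathcal M(\Sigma,\kappa)$ be the class of models with covariance $\Sigma$ that satisfy Assumption 1. Let $\mathcal M^{\rm rot}(\Sigma,\kappa)$ be the union of $\mathcal M(U\Sigma U^T,\kappa)$ over orthogonal $U$. In the second class the spectrum is known and the eigenvectors are not.

**Definition 2 (Anisotropy and effective rank).** Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$ and set
$$\omega_i=\frac1{\tau\lambda_i},\qquad p_i=\frac{\omega_i}{1+\omega_i},\qquad t=\frac{\sum_ip_i}{\sum_ip_i^2},\qquad e_i=1-tp_i .$$
The *anisotropy* is $D=\sum_ie_i^2$. The *effective rank* is $r=(\operatorname{Tr}\Omega)^2/\operatorname{Tr}\Omega^2\in[1,d]$. For real $n>0$, the *visible anisotropy* is
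$$V(n)=J(n)+\sum_{i:\ e_i^2>d/n}e_i^2,\qquad\text{where}\qquad J(n)=\frac{D^2}{D+d^2/n}.$$

The anisotropy vanishes exactly when $\Sigma$ is a multiple of the identity. The function $V$ is nondecreasing and at most $2D$. It counts in full the residuals $e_i$ that exceed the sampling error $\sqrt{d/n}$, and it discounts the others.

**Lemma 3 (Basic identities).** We have $\max_ip_i\ge\frac12$, $u:=t-1>0$, and
$$\sum_ip_ie_i=0,\qquad\sum_ie_i=D,\qquad t\sum_ip_i=t^2\sum_ip_i^2=d-D,\qquad e_i=\frac{1-u\omega_i}{1+\omega_i}.\tag{1}$$
If every $\omega_i$ is replaced by $c\,\omega_i$ with $c>0$, then (1) holds for the new quantities, and $D$ changes by a factor of at most $\max(c,1/c)^2$.

*Proof.* The $\omega_i$ have mean one and $0<p_i<1$, which gives the first two claims. The identities follow by substituting the definition of $t$. Since $t$ is a least squares coefficient, $D=\min_{v\in\mathbb R}\sum_i(1-v\omega_i)^2/(1+\omega_i)^2$. Rescaling is absorbed by $v$ in the numerators and changes each denominator by at most the stated factor. ∎

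We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $q\ge2$. Constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ depend only on $\gamma_0,\kappa_0,q$ unless stated otherwise.

**Definition 4 (Rates).** Let $w=(\|\beta\|^2+\|\delta\|^2)/(ds)$, a random weight with mean one.

- An estimator $\hat\zeta$ *attains the rate* $\rho$ on a class if $\|w(\hat\zeta-\zeta)\|_q\lesssim\rho$ for all $q$ and all models in the class.
- The number $\rho$ is a *lower bound* on a class if every estimator satisfies $\mathbb P(|\hat\zeta-\zeta|\ge c\min\{1,\rho\})\ge c$ for some model in the class.

If both hold, we call $\rho$ the *minimax rate*. Equation (2) below removes the weight $w$.

### 3.2 Basic tools from probability and random matrix theory

**Lemma 5 (Gaussian facts).**

1. (Bai and Silverstein, 2010, Lemma B.26.) For independent standard Gaussian vectors $g,g'$, we have $\|g^TAg-\operatorname{Tr}A\|_q\lesssim\|A\|_F$. Consequently, $\|g^TAg'\|_q\lesssim\|A\|_F$.
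2. (Davidson and Szarek, 2001, Theorem II.13.) For $d\le n$, the singular values of a $d\times n$ standard Gaussian matrix are within $\sqrt d+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$.
3. (Muirhead, 1982, Theorem 3.2.12.) For fixed $v\ne0$, the ratio $v^T\Omega v/v^T(XX^T)^{-1}v$ has the law $\chi^2_{n-d+1}$.

**Lemma 6 (Bakry–Émery criterion; Anderson et al., 2010, Section 4.4 and Appendix F).** With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$. Let $m\ge4$, and let $H$ be smooth with second derivative at most $m/16$ along unit-speed geodesics. Then the probability measure $\pi\propto e^{H}dU$ and the product $\pi\otimes\pi$ satisfy, for smooth $f$,
$$\operatorname{Var}f\le\frac{16}m\,\mathbb E\|\nabla f\|^2,\qquad\log\mathbb Ee^f\le\mathbb Ef+\frac8m\sup\|\nabla f\|^2 .$$

**Lemma 7 (Weighted sums are rarely small).** Let $W_i\ge0$ be identically distributed and let $c_i\ge0$ sum to one. Then $\mathbb P(\sum_ic_iW_i\le a)\le2\,\mathbb P(W_1\le2a)$ for all $a>0$.

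*Proof.* On the event in question, the indices with $W_i\le2a$ carry at least half of the weight. Apply Markov's inequality to that weight. ∎

The weight $w$ is a convex combination of independent $\chi_1^2$ variables whose squared coefficients sum to at most $1/r$. Hence $\mathbb P(w\le a)\le3\sqrt a$ and $\|w-1\|_q\lesssim r^{-1/2}$. An estimator with values in $[0,1]$ that attains the rate $\rho$ therefore satisfies
$$\mathbb P\big(|\hat\zeta-\zeta|>C\epsilon^{-3}\rho\big)\le\epsilon\quad(0<\epsilon<1),\qquad\|\hat\zeta-\zeta\|_q\lesssim\rho+r^{-1/2}.\tag{2}$$

Finally, let $\mathcal E$ be the event that all singular values of $\Sigma^{-1/2}X/\sqrt n$ are within $\gamma_0^{-1/4}\sqrt{d/n}$ of one. This distance is at most $\gamma_0^{1/4}<1$. Lemma 5 gives $\mathbb P(\mathcal E^c)\le2e^{-cd}$. On $\mathcal E$, the ordered eigenvalues $\hat\lambda_i$ of $\hat\Sigma$ satisfy
$$c\Sigma\preceq\hat\Sigma\preceq C\Sigma,\qquad\hat\lambda_i/\lambda_i=1+O(\sqrt{d/n}).\tag{3}$$

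## 4 Limits of estimation with known and unknown covariance

Since $\beta$ and $\delta$ are nearly orthogonal, $1-\zeta$ is close to the ratio of $\sigma_\beta^2$ and $\|\tilde\beta\|^2/d$. We estimate both by quadratic forms. This does not require $\zeta$ to concentrate, which it need not do when $r$ is bounded.

**Definition 8 (Contrast estimator).** For a symmetric matrix $F$ that may depend on $X$, let
$$Q(F)=\frac{\hat\beta^TF\hat\beta-\hat\sigma^2\operatorname{Tr}[F(XX^T)^{-1}]}{\operatorname{Tr}F}.$$
Let $\hat\zeta_F$ be the projection of $1-Q(F)/Q(I)$ onto $[0,1]$. Set $\hat\zeta_F=0$ if $Q(I)\le0$ or $Q(F)$ is undefined.

The quality of a contrast is measured by
$$\Lambda(F)=\frac{N(F)+|\operatorname{Tr}F\Omega|/\tau}{|\operatorname{Tr}F|},\qquad N(F)=\big\|(I+\Omega/\tau)^{1/2}F(I+\Omega/\tau)^{1/2}\big\|_F,$$
with $\Lambda(F)=\infty$ if $Q(F)$ is undefined. The first term controls the fluctuations of $Q(F)$, and the second its bias from confounding.

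**Proposition 9 (Error of a contrast estimator).** Under Assumption 1,
$$\|w(\hat\zeta_F-\zeta)\|_q\lesssim\|\min\{1,\Lambda(F)\}\|_q+d^{-1/2}+\sqrt{\kappa/r}.$$

The proof is in Appendix A.

### 4.1 With known covariance, the anisotropy determines the rate

Define $F[\Omega]=(I-P)(I-tP)$, where $P=(I+\tau\Sigma)^{-1}$ has eigenvalues $p_i$. This matrix does not change when $\Omega$ is rescaled.

**Theorem 10 (Known covariance).** For every $\Sigma$, the minimax rate on $\mathcal M(\Sigma,\kappa)$ is $D^{-1/2}+\sqrt{\kappa/r}$. It is attained by $\hat\zeta_{F[\Omega]}$.

*Proof.* By (1), the matrix $F=F[\Omega]$ has $\operatorname{Tr}F=D$, $\operatorname{Tr}F\Omega=0$ and $N(F)=\sqrt D$. Thus $\Lambda(F)=D^{-1/2}\ge d^{-1/2}$, and Proposition 9 gives the upper bound. The lower bound is proved in Appendix B. ∎

### 4.2 Unknown eigenvectors hide part of the anisotropy

**Theorem 11 (Lower bound for every spectrum).** There is an absolute constant $L$ such that, for every $\Sigma$,
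$$V(Ln)^{-1/2}+\sqrt{\kappa/r}$$
is a lower bound on $\mathcal M^{\rm rot}(\Sigma,\kappa)$.

The proof is in Appendix B. It randomly rotates the eigenvectors that have small residuals $e_i$. Given the features, the law of the rotation still satisfies Lemma 6. As a result, a small amount of additional confounding looks almost isotropic and cannot be distinguished from additional causal signal.

## 5 Optimal estimators for confounding strength

We now construct contrasts from the data. Neither needs tuning or any knowledge of $\Sigma$, $l$, $\kappa$ or the variances.

### 5.1 A closed-form estimator for all aspect ratios below one

We keep the form of $F[\Omega]$ and correct the coefficient $t$ so that $\operatorname{Tr}F\Omega$ nearly vanishes.

**Definition 12 (Resolvent estimator).** Let $\theta=d/\operatorname{Tr}\hat\Sigma^{-1}$, $\hat P=\theta(\hat\Sigma+\theta)^{-1}$ and $m_k=\operatorname{Tr}\hat P^k$. The estimator $\zeta^{\rm res}$ is the contrast estimator for
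$$F^{\rm res}=(I-\hat P)(I-t^{\rm res}\hat P),\qquad t^{\rm res}=\frac{(n-d+m_1)\,m_1}{(n-d+2m_1)\,m_2-m_1^2}.$$

**Theorem 13 (Rate of the resolvent estimator).** For every $\Sigma$, the estimator $\zeta^{\rm res}$ attains on $\mathcal M^{\rm rot}(\Sigma,\kappa)$ the rate
$$J(n)^{-1/2}+\sqrt{\frac\kappa r}\ \asymp\ \frac1{\sqrt D}+\frac d{D\sqrt n}+\sqrt{\frac\kappa r}.\tag{4}$$

The proof is in Appendix C.

We first specialize to the setting of Rendsburg et al. We read their spectral assumption as confining all eigenvalues to a fixed interval, since one very small eigenvalue can dominate $\tau$ without changing the limiting spectrum.

**Corollary 14 (Proportional regime).** Let $d/n\to\gamma\in(0,1)$ and $l/d\to\tilde\gamma<\infty$. Fix $\sigma^2,\sigma_\alpha^2,\sigma_\beta^2$ with $\sigma_\alpha^2+\sigma_\beta^2>0$. Suppose that the eigenvalues of $\Sigma$ lie in $[h_1,h_2]\subset(0,\infty)$ and have a non-degenerate limiting distribution. Then $\sqrt d\,\|\zeta^{\rm res}-\zeta\|_q$ is bounded for every $q$, and
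$$d^{1/2-\epsilon}(\zeta^{\rm res}-\zeta)\to0\quad\text{almost surely for every }\epsilon>0 .$$

*Proof.* The noise ratio is at most $\tau\sigma^2/(ns)+(l-d)/n$, which is bounded. Also $r\ge d(h_1/h_2)^2$. By (1), $D/d\to1-(\mathbb Ep)^2/\mathbb Ep^2>0$, where $p$ has the limiting distribution of the $p_i$. The moment bound follows from (2) and (4). Markov's inequality with large $q$ and the Borel–Cantelli lemma give the rest. ∎

By Theorem 10, the rate $d^{-1/2}$ cannot be improved even for known $\Sigma$. More generally, (4) is optimal whenever no residual stands out.

**Corollary 15 (Spectra without outliers).** If $\max_ie_i^2\le KD/d$, then (4) is the minimax rate on $\mathcal M^{\rm rot}(\Sigma,\kappa)$, with constants that also depend on $K$. Along a sequence of such classes with fixed $K$, uniformly consistent estimation is possible if and only if
$$\frac D{1+d/\sqrt n}\to\infty\qquad\text{and}\qquad\frac\kappa r\to0 .$$

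*Proof.* If no $e_i^2$ exceeds $d/(Ln)$, then $V(Ln)=J(Ln)\le LJ(n)$. Otherwise $d^2/n<KLD$, so $V(Ln)\le2D\le2(1+KL)J(n)$. Apply Theorems 11 and 13. ∎

### 5.2 An estimator that is optimal for every spectrum

A few strong spikes can carry more information than (4) reflects. To use it, we estimate the precision along each sample eigenvector.

**Definition 16 (Split estimator).** Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be the sample covariances of the first $\lfloor n/2\rfloor$ and of the remaining feature vectors. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\hat\Sigma_1$, and put
$$\hat\Omega=\sum_i(v_i^T\hat\Sigma_2^{-1}v_i)\,v_iv_i^T .$$
The estimator $\zeta^{\rm spl}$ is the contrast estimator for $F[\hat\Omega]$, evaluated on the full sample.

**Theorem 17 (The split estimator is optimal).** There is an absolute constant $L$ such that the following holds on $\mathcal M^{\rm rot}(\Sigma,\kappa)$ for all $n\ge4d$, all $\kappa\le\kappa_0$ and every invertible covariance $\Sigma$.

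1. The estimator $\zeta^{\rm spl}$ attains the rate $V(n/L)^{-1/2}+\sqrt{\kappa/r}$.
2. The quantity $V(Ln)^{-1/2}+\sqrt{\kappa/r}$ is a lower bound.

*Proof.* Part 1 is proved in Appendix D, and part 2 is Theorem 11. Since $V$ is nondecreasing, the larger of the two constants serves for both. ∎

In other words, with a constant factor more samples, $\zeta^{\rm spl}$ has the accuracy of the best estimator that is told the spectrum.

### 5.3 Examples

The table gives minimax rates, to be capped at one, when $n/d$ is a large fixed constant.

| Spectrum | $D$ | $r$ | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|---|---|
| $\{i^{-b}\}_{i\le d}$, fixed $b>0$ | $\asymp d$ | $\asymp d$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $\{i^2\}_{i\le d}$ | $\asymp d$ | $\asymp1$ | $d^{-1/2}+\sqrt\kappa$ | $d^{-1/2}+\sqrt\kappa$ |
| $1/(1\pm a)$, half each, $a\le\frac12$ | $\asymp da^2$ | $\asymp d$ | $1/(a\sqrt d)$ | $1/(a^2\sqrt d)$ |
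| $k\le d/2$ twos, the rest ones | $\asymp k$ | $\asymp d$ | $k^{-1/2}$ | $k^{-1/2}$ |

The values of $D$ follow from $D=d-(\sum p_i)^2/\sum p_i^2$. In the first row the $p_i$ have a non-degenerate limit, and the constants depend on $b$. In the second row $\sum p_i\asymp\sum p_i^2\asymp\sqrt d$. The third row falls under Corollary 15. In the fourth row the $k$ spikes have $|e_i|\asymp1$, so they count in full in $V$.

For $k=da^2\asymp d^{1/3}$, the last two rows have the same order of anisotropy and the same degenerate limiting spectrum. With unknown $\Sigma$, the fourth has rate $d^{-1/6}$ and the third admits no consistent estimator.

## 6 Discussion

Two quantities govern the estimation of confounding strength. The visible anisotropy determines whether causal signal can be separated from confounding. The ratio $\kappa/r$ determines whether the length of the regression vector can be measured. Neither a bounded condition number nor a non-degenerate limiting spectrum is needed.

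The bounds in Theorem 17 evaluate $V$ at sample sizes that differ by a constant factor. This matters when many residuals are of order $\sqrt{d/n}$. We expect that closing the gap requires the exact transition for spiked covariances (Baik et al., 2005). For $n<4d$ we only have Theorem 13, which need not be optimal for spectra with outliers. Our rates concern the estimators defined here, and we do not obtain a rate for the root-finding estimator of Rendsburg et al. All results rely on Gaussian data, a bounded noise ratio and independent mechanisms.

## A Proof of Proposition 9

Rescaling $x$ or $y$ changes none of $\zeta$, $w$, the noise ratio and the estimators. **In all appendices we therefore take $\tau=1$.** Then $\Omega$ has eigenvalues $\omega_i$, with $\operatorname{Tr}\Omega=d$ and $\operatorname{Tr}\Omega^2=d^2/r\ge d$. In this appendix we also take $s=1$.

We repeatedly use that $\|A^{1/2}FA^{1/2}\|_F$ is increasing in $A\succeq0$. Indeed, $A\preceq A'$ implies $\operatorname{Tr}FAFA\le\operatorname{Tr}FAFA'\le\operatorname{Tr}FA'FA'$.

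Since $1-\zeta=\|\beta\|^2/(dw)\le1$,
$$w\,|\hat\zeta_F-\zeta|\le2\,\big|Q(F)-\|\beta\|^2/d\big|+2\,|Q(I)-w|.\tag{5}$$
This is trivial if $|Q(I)-w|\ge w/2$. Otherwise it follows by subtracting the two ratios and using $Q(I)\ge w/2$.

Condition on $\tilde\sigma$ and on $X\in\mathcal E$. Put $k=\tilde\sigma^2/n$ and $\Gamma=\tilde\sigma^2(XX^T)^{-1}\preceq Ck\Omega$. Then $b=\hat\beta-\tilde\beta\sim\mathcal N(0,\Gamma)$ is independent of $(\beta,\delta)$. Moreover, $\hat\sigma^2=\tilde\sigma^2W$ with $(n-d)W\sim\chi^2_{n-d}$, so $\|W-1\|_q\lesssim d^{-1/2}$.

**The first term of (5).** The covariance of $\hat\beta$ is $\Gamma'=\sigma_\beta^2I+\sigma_\alpha^2\Omega+\Gamma\preceq C(1+k)(I+\Omega)$, and
$$(Q(F)-\sigma_\beta^2)\operatorname{Tr}F=(\hat\beta^TF\hat\beta-\operatorname{Tr}F\Gamma')+\sigma_\alpha^2\operatorname{Tr}F\Omega+(1-W)\operatorname{Tr}F\Gamma .$$
Here $|\operatorname{Tr}F\Gamma|\le\sqrt d\,\|\Gamma^{1/2}F\Gamma^{1/2}\|_F\lesssim k\sqrt d\,N(F)$. By Lemma 5, $Q(F)-\sigma_\beta^2$ has conditional $L^q$ norm $O((1+k)\Lambda(F))$, and $\|\beta\|^2/d-\sigma_\beta^2$ has norm $O(d^{-1/2})$.

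**The second term of (5).** We have
$$d\,(Q(I)-w)=2\beta^T\delta+2\tilde\beta^Tb+(\|b\|^2-\operatorname{Tr}\Gamma)+(1-W)\operatorname{Tr}\Gamma .$$
By Lemma 5, the four summands have conditional norms at most constant multiples of $\sqrt d$, $d\sqrt{k/r}$, $dk/\sqrt r$ and $k\sqrt d$.

The left side of (5) is also at most $w$, which is independent of $(X,\tilde\sigma)$ and has bounded moments. Its conditional norm is therefore at most a constant times
$$(1+k)\big(\min\{1,\Lambda(F)\}+d^{-1/2}\big)+(\sqrt k+k)/\sqrt r .$$
Since $\tilde\sigma^2\sim\sigma^2+\sigma_\alpha^2\chi^2_{l-d}$, Minkowski's inequality gives $\|k\|_q\lesssim\kappa$. Integrate over $k$, which is independent of $X$, and then over $X$. The event $\mathcal E^c$ contributes $O(e^{-cd/q})=O(d^{-1/2})$. ∎

## B Proofs of the lower bounds in Theorems 10 and 11

Take $\Sigma$ diagonal, $l=d$ and $\sigma^2=\kappa_1n$, where $\kappa_1=\min\{\kappa,1\}\asymp\kappa$. All models below have $s\ge2$, so they satisfy (A3). Apart from the comparison of $\kappa_1$ with $\kappa$, the constants in this appendix are absolute. It suffices to treat each summand of a rate separately.

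### B.1 Uncertainty that remains when all parameters are known

**Lemma 18.** Both $d^{-1/2}$ and $\sqrt{\kappa_1/r}$ are lower bounds on $\mathcal M(\Sigma,\kappa)$.

*Proof.* Let $\sigma_\alpha^2=\sigma_\beta^2=1$. Suppose that $(\beta',\delta')$ has the same joint law with the data as $(\beta,\delta)$, and let $\zeta'$ be its confounding strength. Then every estimator satisfies
$$2\,\mathbb P(|\hat\zeta-\zeta|\ge a)\ge\mathbb P(|\zeta-\zeta'|\ge2a).$$
Put $S_\beta=(\|\beta\|^2+\|\beta'\|^2)/2$ and define $S_\delta$ in the same way. Bringing $\zeta-\zeta'$ to a common denominator and applying the AM–GM inequality gives
$$|\zeta-\zeta'|\ge\frac{\big|S_\beta(\|\delta\|^2-\|\delta'\|^2)-S_\delta(\|\beta\|^2-\|\beta'\|^2)\big|}{(S_\beta+S_\delta)^2}.\tag{6}$$
By Lemma 7 and Markov's inequality, $S_\beta,S_\delta\in[cd,Cd]$ with probability at least $0.9$. We use two constructions. In each, $g_i,g_i'$ denote independent standard Gaussians.

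*First construction.* The variables $v_i=\beta_i-(1-p_i)\tilde\beta_i\sim\mathcal N(0,p_i)$ are independent of each other and of $(\tilde\beta,X,Y)$. We have $\delta_i=p_i\tilde\beta_i-v_i$. Obtain $(\beta',\delta')$ by replacing $v$ with $-v$. The numerator of (6) is
$$4\,\Big|\sum_i\big(S_\beta p_i+S_\delta(1-p_i)\big)\tilde\beta_iv_i\Big|,\qquad\tilde\beta_iv_i=\sqrt{\omega_i}\,g_ig_i'.$$
Condition on everything except the signs of the $v_i$. This fixes $S_\beta$ and $S_\delta$ and leaves a sum with independent uniform signs. By Lemma 7, its coefficient vector has norm at least $cd^{3/2}$ on an event of probability $0.8$ on which also $S_\beta,S_\delta\in[cd,Cd]$. By the Paley–Zygmund inequality, such a sum has modulus at least half that norm with probability at least $3/16$. Hence $|\zeta-\zeta'|\gtrsim d^{-1/2}$ with probability bounded below.

*Second construction.* Assume $\kappa_1>0$ and put $k=\kappa_1/16$. Condition on an $X$ with $XX^T\preceq16n\Sigma$, an event of probability at least $1/2$. Then $\sigma^2(XX^T)^{-1}\succeq k\Omega$. The data can therefore be generated from $\beta$, from $\bar\delta=\delta+\mathcal N(0,k\Omega)$, and from independent noise.

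The vector $v=\delta-\bar\delta/(1+k)\sim\mathcal N(0,\frac k{1+k}\Omega)$ is independent of these. Replace $v$ by $-v$ and keep $\beta$. The numerator of (6) is
$$\frac{4\sqrt k}{1+k}\,S_\beta\,\Big|\sum_i\omega_ig_ig_i'\Big|.$$
Since $\sum_i\omega_i^2=d^2/r$, the same argument gives $|\zeta-\zeta'|\gtrsim\sqrt{\kappa_1/r}$ with probability bounded below. ∎

### B.2 Reduction to testing

For $0<a\le1$ with $au\le1$, consider the hypotheses
$$H_0:\ (\sigma_\alpha^2,\sigma_\beta^2)=(1,1+a),\qquad H_1:\ (\sigma_\alpha^2,\sigma_\beta^2)=(1+au,1).$$
The covariance is either $\Sigma$, or a random rotation of $\Sigma$ with the same law under both hypotheses.

**Lemma 19.** If the two laws of $(X,\tilde\beta)$ have total variation distance at most $1/4$, then $a$ is a lower bound on $\mathcal M(\Sigma,\kappa)$, respectively on $\mathcal M^{\rm rot}(\Sigma,\kappa)$.

*Proof.* The law of $Y$ given $(X,\tilde\beta)$ is the same under both hypotheses. By Le Cam's two-point bound, the statistic $T=(1-\hat\zeta)\|\tilde\beta\|^2/d$ satisfies $|T-\sigma_\beta^2|\ge a/2$ with probability at least $3/8$ under one of them. Now
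$$T-\sigma_\beta^2=(\zeta-\hat\zeta)\frac{\|\tilde\beta\|^2}d+\Big[\frac{\|\beta\|^2}d-\sigma_\beta^2+2(1-\zeta)\frac{\beta^T\delta}d\Big].$$
With probability at least $7/8$, we have $\|\tilde\beta\|^2/d\le C$ and the bracket has modulus at most $C/\sqrt d$. If $a\ge4C/\sqrt d$, then $|\hat\zeta-\zeta|\ge a/(4C)$ with probability at least $1/4$. This holds on average over the rotation, and hence for some rotation. If $a<4C/\sqrt d$, use Lemma 18. ∎

Without rotation, the two variances of $\tilde\beta_i$ are at least $1+\omega_i$ and differ by $a(1-u\omega_i)=ae_i(1+\omega_i)$. The Kullback–Leibler divergence between centered Gaussians with variances $v,v'$ is at most $(v-v')^2/(2vv')$. By Pinsker's inequality, the two laws of $(\tilde\beta_i)_{i\in\mathcal I}$ for an index set $\mathcal I$ satisfy
$$\operatorname{TV}\le\frac a2\Big(\sum_{i\in\mathcal I}e_i^2\Big)^{1/2}.\tag{7}$$
Since $\max_ip_i\ge1/2$, we also have
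$$u\le t\le2(1+\max_i|e_i|).\tag{8}$$

**Lower bound in Theorem 10.** Take $a=\frac14\min\{1,D^{-1/2}\}$. Then $au\le1$ by (8). Since $X$ is independent of $\tilde\beta$, (7) and Lemma 19 show that $a$ is a lower bound. Lemma 18 supplies the other term. ∎

### B.3 Proof of Theorem 11

Let $L\ge17^2$ be a large constant and $c_1\le1/4$ a small one. Put
$$h^2=\frac d{Ln},\qquad B=\{i:|e_i|\le h\},\qquad m=|B|,\qquad D_{\rm out}=\sum_{i\notin B}e_i^2,$$
and $a=c_1\min\{1,V(Ln)^{-1/2}\}$. Since $\max_i|e_i|\le\max\{1,\sqrt{D_{\rm out}}\}$, (8) gives $au\le1$.

If $D\ge dh^2/4$, then $V(Ln)\ge D/5$ and Theorem 10 suffices. If $d<8$, Lemma 18 suffices. We may therefore assume $D<dh^2/4$ and $d\ge8$. Then $m>3d/4$, and $J(Ln)\ge\frac45LnD^2/d^2$ gives
$$a^2\big(D_{\rm out}+nD^2/d^2\big)\le c_1^2 .\tag{9}$$

**Step 1: the block $B$ is nearly isotropic.** At most $d/2$ indices have $\omega_i>2$, so some $j\in B$ has $p_j\le2/3$. For $i\in B$ we get $p_i\le p_j\frac{1+h}{1-h}\le\frac34$, that is, $\omega_i\le3$.

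Define the diagonal $m\times m$ matrices $\Delta=u\Omega_B-I$ and $\Delta'=(I+\Delta)^{-1}-I$. By (1), $\Delta_{ii}=-e_i(1+\omega_i)$. Hence $|\Delta_{ii}|\le4|e_i|<1/4$, $|\Delta'_{ii}|\le6|e_i|$ and $1/u=\omega_i/(1+\Delta_{ii})\le4$. Moreover,
$$\Delta_{ii}=-(1+1/u)\,e_i-e_i\Delta_{ii}/u,\qquad\Big|\sum_{i\in B}e_i\Big|\le D+\sqrt{dD_{\rm out}},$$
where the second bound uses $\sum_ie_i=D$. Therefore
$$\|\Delta\|+\|\Delta'\|\lesssim h,\qquad\|\Delta\|_F+\|\Delta'\|_F\lesssim\sqrt D,\qquad|\operatorname{Tr}\Delta|\lesssim D+\sqrt{dD_{\rm out}}.\tag{10}$$

**Step 2: the rotation and its posterior.** Rotate the coordinates in $B$ by a Haar matrix $U\in SO(m)$, and write $A_U=UAU^T$ for any matrix $A$. The coordinates of $(X,\tilde\beta)$ outside $B$ are independent of those inside. By (7) and (9), they contribute at most $c_1/2$ to the total variation distance.

Inside $B$, write $\tilde\beta_B=\delta_0+\sqrt{1+a}\,g$. Given $U$, the variables $X_B$, $\delta_0$ and $g$ are independent, with $\delta_0\sim\mathcal N(0,(I+\Delta_U)/u)$ and
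$$g\sim\mathcal N(0,I)\ \text{ under }H_0,\qquad g\sim\mathcal N(0,I+A_U)\ \text{ under }H_1,\qquad A:=\frac a{1+a}\Delta .$$
The law of $(U,X_B,\delta_0)$ is the same under both hypotheses. It thus suffices to compare the laws of $g$ given $(X_B,\delta_0)$. The conditional law of $U$ has Haar density proportional to $e^H$, where
$$H(U)=-\tfrac12\operatorname{Tr}(T_1\Delta_U)-\tfrac12\operatorname{Tr}(T_2\Delta'_U),\qquad T_1=X_BX_B^T/u-nI,\quad T_2=u\,\delta_0\delta_0^T .$$

The columns of $X_B/\sqrt u$ have covariance $I+\Delta'_U$, and $nh\le\sqrt{nd}$. By Lemma 5 and Markov's inequality, $\|T_1\|,\|T_2\|\le C\sqrt{nd}$ with probability at least $0.99$, where $C$ does not depend on $L$. Fix such a pair $(X_B,\delta_0)$.

Unit-speed geodesics have the form $\vartheta\mapsto e^{\vartheta\Xi}U$, with $\Xi$ antisymmetric and $\|\Xi\|_F=1$. Along them, the second derivative of $\operatorname{Tr}(T_1\Delta_U)$ is $\operatorname{Tr}([T_1,\Xi][\Xi,\Delta_U])$, of modulus at most $4\|T_1\|\|\Delta\|$. The same holds for the second term of $H$. Hence $|H''|\lesssim h\sqrt{nd}=d/\sqrt L$. Fix $L$ so large that $|H''|\le m/16$. Lemma 6 then applies to $\pi_b\propto e^{bH}dU$ for every $b\in[0,1]$.

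**Step 3: posterior moments.** Each $\pi_b$ is invariant under changing the signs of two columns of $U$, so each column $U_i$ has mean zero. Lemma 6 applied to $U\mapsto v^TU_i$ gives $\mathbb E_bU_iU_i^T\preceq\frac{16}mI$. For every diagonal matrix $A'$, it follows that
$$\mathbb E_b(A'_U)^2\preceq\tfrac{16}m\|A'\|_F^2\,I.\tag{11}$$
For symmetric $T$, the gradient of $\operatorname{Tr}(TA'_U)$ has norm at most $2\|TA'_U\|_F$. Lemma 6 and (11) give
$$\operatorname{Var}_b\operatorname{Tr}(TA'_U)\le(32/m)^2\,\|T\|_F^2\,\|A'\|_F^2.\tag{12}$$
Since $\|T_j\|_F\lesssim d\sqrt n$, (10) and (12) yield $\operatorname{Var}_bH\lesssim nD$. Consequently,
$$\Big|\frac{\partial}{\partial b}\mathbb E_b\operatorname{Tr}(TA_U)\Big|=\big|\operatorname{Cov}_b(\operatorname{Tr}(TA_U),H)\big|\lesssim\|T\|_F\,\frac{a\sqrt n\,D}d .$$
Under Haar measure, $\mathbb E_0A_U=(\operatorname{Tr}A/m)I$. Integrating over $b$ and using (9)–(11), we obtain
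$$\|\mathbb E_1A_U\|_F^2\lesssim a^2\Big(\frac{D^2}d+D_{\rm out}+\frac{nD^2}{d^2}\Big)\lesssim c_1^2,\qquad\|\mathbb E_1A_U^2\|_F^2\le\frac{16}m\|A\|_F^4\lesssim\frac{a^4D^2}d\lesssim c_1^2.\tag{13}$$

**Step 4: the $\chi^2$ divergence.** Let $U,U'$ be independent with law $\pi_1$. A Gaussian integral shows that the two conditional laws of $g$ satisfy
$$1+\chi^2=\mathbb Ee^{\Phi},\qquad\Phi=-\tfrac12\log\det(I-A_UA_{U'}).$$
Since $\|A\|\le a/4$, the power series of the logarithm gives $\Phi\le\frac12\operatorname{Tr}(A_UA_{U'})+\operatorname{Tr}(A_U^2A_{U'}^2)$. By independence and (13), $\mathbb E\Phi\lesssim c_1^2$.

The derivative of $\Phi$ in the direction $\Xi U$ is $\frac12\operatorname{Tr}\big((I-A_UA_{U'})^{-1}[\Xi,A_U]A_{U'}\big)$, and similarly for $U'$. Hence $\|\nabla\Phi\|^2\lesssim\|A\|^2\|A\|_F^2\le a^4m$. Lemma 6 gives $\log(1+\chi^2)\lesssim c_1^2$.

The total variation distance between the laws of $(X,\tilde\beta)$ is thus at most $0.01+Cc_1$. For small $c_1$, Lemma 19 shows that $a$ is a lower bound. Lemma 18 supplies the term $\sqrt{\kappa/r}$. ∎

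## C Proof of Theorem 13

**Lemma 20 (Properties of the resolvent contrast).** There is a function $R\ge1$ of $X$, with $\|R\|_q\lesssim1$ for all $q$, such that on $\mathcal E\cap\{Rd/\sqrt n\le cD\}$,
$$\operatorname{Tr}F^{\rm res}\gtrsim D,\qquad t\,|\operatorname{Tr}F^{\rm res}\Omega|\lesssim\frac{Rd}{\sqrt n},\qquad N(F^{\rm res})\lesssim\sqrt D+\frac{Rd}{\sqrt n}.$$

*Proof.* The construction commutes with rotations, so we take $\Sigma$ diagonal. The rows of $X$ are then $\sqrt{\lambda_i}\,g_i^T$ with independent $g_i\sim\mathcal N(0,I_n)$. Put $A_k=\sum_ip_i^k$, so that $A_2\ge1/4$ and $A_1^2\le dA_2$. On $\mathcal E$, the value $d/\operatorname{Tr}\hat\Sigma^{-1}$ lies in a fixed interval $\Theta=[c,C]$.

**Step 1: exact formulas.** For now let $\theta\in\Theta$ be arbitrary. Let $G=\theta(X^TX/n+\theta)^{-1}$, and let $G_i$ be the same matrix with row $i$ of $X$ deleted. Define
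$$\xi=\frac{\operatorname{Tr}G}n=\frac{n-d+m_1}n,\quad\eta=\frac{\operatorname{Tr}G^2}n=\frac{n-d+m_2}n,\quad\xi_i=\frac{g_i^TG_ig_i}n,\quad\eta_i=\frac{g_i^TG_i^2g_i}n .$$
The Schur complement formula gives
$$\pi_i:=\hat P_{ii}=\frac\theta{\theta+\lambda_i\xi_i}.$$
Apply $\theta\partial_\theta$, using $\theta\partial_\theta\hat P=\hat P-\hat P^2$ and $\theta\partial_\theta\xi_i=\xi_i-\eta_i$. This yields
$$(\hat P-\hat P^2)_{ii}=\pi_i(1-\pi_i)\,\eta_i/\xi_i.\tag{14}$$

On $\mathcal E$, all of $\xi,\eta,\xi_i,\eta_i$ are of order one. Indeed, $\xi,\eta\in[1-d/n,1]$. With $Z=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ we have $1/(Z^{-1})_{ii}\le\eta_i\le\xi_i\le Z_{ii}$, because $G_i^2$ dominates the projection onto the orthogonal complement of the other rows. In particular, $\pi_i\asymp p_i$.

**Step 2: fluctuations.** For a fixed polynomial $f$, let $E_i^f(\theta)=g_i^Tf(G_i)g_i-\operatorname{Tr}f(G)$. The eigenvalues of $G$ and $G_i$ interlace, so $|\operatorname{Tr}f(G)-\operatorname{Tr}f(G_i)|\le\int_0^1|f'|$. Lemma 5, applied conditionally on $G_i$, gives $\|E_i^f(\theta)\|_q\lesssim\sqrt n$.

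This improves if $f(0)=f(1)=0$. Let $\hat P_{-i}$ be formed like $\hat P$ after deleting row $i$ of $X$. The eigenvalues of $G_i$ other than one are those of $\hat P_{-i}$, so $\|f(G_i)\|_F\lesssim\|\hat P_{-i}\|_F$. By Cauchy interlacing and (3), $\|\hat P_{-i}\|_F\le\|\hat P\|_F\le C\sqrt{A_2}$ on $\mathcal E$. The event $\{\|\hat P_{-i}\|_F\le C\sqrt{A_2}\}$ thus contains $\mathcal E$, and it is independent of $g_i$. Hence $\|E_i^f(\theta)\mathbf 1_{\mathcal E}\|_q\lesssim\sqrt{A_2}$.

Both bounds also hold for the supremum over $\Theta$. To see this, note that $\theta\partial_\theta E_i^f=E_i^{\tilde f}$ with $\tilde f(v)=v(1-v)f'(v)$, which vanishes at $0$ and $1$. Bound the supremum by the value at an endpoint plus $\int_\Theta|E_i^{\tilde f}|\,d\theta/\theta$, and use Minkowski's inequality.

From now on let $\theta=d/\operatorname{Tr}\hat\Sigma^{-1}$, and put
$$\varphi_i=|\xi_i-\xi|+|\eta_i-\eta|,\qquad\psi_i=|(\xi_i-\eta_i)-(\xi-\eta)|.$$
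We have shown $\|\varphi_i\mathbf 1_{\mathcal E}\|_q\lesssim n^{-1/2}$ and $\|\psi_i\mathbf 1_{\mathcal E}\|_q\lesssim\sqrt{A_2}/n$. By Minkowski's inequality,
$$R=1+\mathbf 1_{\mathcal E}\sum_i\Big(\frac{\sqrt n\,p_i\varphi_i}{A_1}+\frac{\sqrt n\,p_i^2\varphi_i}{A_2}+\frac{n\,p_i\psi_i}{A_1\sqrt{A_2}}\Big)$$
has bounded moments. Write $\epsilon=R/\sqrt n$. On the event in the lemma, $\epsilon\le cD/d\le c$.

**Step 3: the coefficient $t^{\rm res}$.** Let $\tilde p_i=\theta/(\theta+\xi\lambda_i)$, and form $\tilde A_k,\tilde t,\tilde D$ from these numbers. This amounts to multiplying the $\omega_i$ by $\theta/\xi\asymp1$. So $\tilde p_i\asymp p_i$, and $\tilde D\asymp D$ by Lemma 3. Also $|\pi_i-\tilde p_i|\lesssim p_i\varphi_i$. The definition of $R$ now gives
$$\xi m_1,\ \sum_i\xi_i\pi_i\ =\ \xi\tilde A_1(1+O(\epsilon)),\qquad\quad\sum_i\eta_i\pi_i^2,\ \sum_i\frac\xi{\xi_i}\eta_i\pi_i^2\ =\ \eta\tilde A_2(1+O(\epsilon)).\tag{15}$$
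Definition 12 can be written as $t^{\rm res}=\xi m_1/(\xi m_2-(\xi-\eta)m_1)$. By (14), the denominator equals
$$\sum_i\frac\xi{\xi_i}\eta_i\pi_i^2+\sum_i\pi_i\Big[\frac\xi{\xi_i}(\xi_i-\eta_i)-(\xi-\eta)\Big].$$
Since $0\le\xi-\eta\le m_1/n\lesssim A_1/n$, the bracket is $O(\psi_i+\varphi_iA_1/n)$. The second sum is therefore
$$O\big(RA_1\sqrt{A_2}/n+RA_1^2/n^{3/2}\big)=O(\epsilon A_2).$$
For small $c$ the denominator is positive, and
$$t^{\rm res}=\tilde t\,\frac\xi\eta\,(1+O(\epsilon)).\tag{16}$$

**Step 4: the three bounds.** By (14), $F^{\rm res}_{ii}=(1-\pi_i)(1-t^{\rm res}\pi_i\eta_i/\xi_i)$. This differs from $(1-\tilde p_i)(1-\tilde t\tilde p_i)$ by $O(\tilde tp_i(\varphi_i+\epsilon))$. Summing and using (1) gives $\operatorname{Tr}F^{\rm res}=\tilde D+O(d\epsilon)\gtrsim D$ for small $c$.

Next, $\theta(1-\pi_i)/\lambda_i=\xi_i\pi_i$. Hence (15) and (16) give
$$\theta\operatorname{Tr}F^{\rm res}\Omega=\sum_i\xi_i\pi_i-t^{\rm res}\sum_i\eta_i\pi_i^2=O(\epsilon A_1).$$
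The second claim follows from $tA_1\le d$.

Finally, (3) gives $I+\Omega\preceq C(I+\theta\hat\Sigma^{-1})=C(I-\hat P)^{-1}$, so $N(F^{\rm res})\lesssim\|I-t^{\rm res}\hat P\|_F$. By (3) and (16), the eigenvalues of $t^{\rm res}\hat P$ are $\tilde t\tilde p_i(1+O(\epsilon+\sqrt{d/n}))$. Since $\tilde t^2\tilde A_2\le d$,
$$N(F^{\rm res})\lesssim\sqrt{\tilde D}+\sqrt d\,(\epsilon+\sqrt{d/n})\lesssim\sqrt D+Rd/\sqrt n .\qquad∎$$

*Proof of Theorem 13.* We may assume $D>0$. On $\mathcal E$ we have $\min\{1,\Lambda(F^{\rm res})\}\lesssim R\,J(n)^{-1/2}$. If $Rd/\sqrt n\le cD$, this follows from Lemma 20 and $t\ge1$. Otherwise the right side exceeds $c$. Since $\mathbb P(\mathcal E^c)^{1/q}\lesssim d^{-1/2}\le J(n)^{-1/2}$, Proposition 9 completes the proof. ∎

## D Proof of Theorem 17, part 1

The two parts of the sample have sizes $n_1,n_2\ge2d$. Take $\gamma_0=1/2$ and let $\mathcal E'$ be the event that both parts satisfy $\mathcal E$. Then $\mathbb P(\mathcal E'^c)\le4e^{-cd}$. Order the $v_i$ by increasing eigenvalues $\hat\lambda_i$ of $\hat\Sigma_1$, and set
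$$\mu_i=v_i^T\Omega v_i,\qquad\hat\mu_i=\frac{n_2-d+1}{n_2}\,v_i^T\hat\Sigma_2^{-1}v_i,\qquad\chi_i=\frac{\mu_i}{\hat\mu_i}-1,\qquad W=\Big(\sum_i\chi_i^2\Big)^{1/2}.$$
Given the first part of the sample, Lemma 5 shows that $1+\chi_i$ is a $\chi^2_{n_2-d+1}$ variable divided by its mean. Hence $\|W\|_q\lesssim\sqrt{d/n}\le1$.

By scale invariance we may replace $\hat\Omega$ with $\sum_i\hat\mu_iv_iv_i^T$. Let $\hat\tau,\hat\omega_i,\hat p_i,\hat t,\hat e_i,\hat D$ be the quantities of Definition 2 for this matrix, indexed like the $v_i$.

We work on $\mathcal E'$. The ratios $\hat\mu_i/\mu_i$, $\mu_i\hat\lambda_i$ and $\hat\lambda_i/\lambda_i$ are all of order one and equal to $1+O(\sqrt{d/n})$. It follows that
$$\frac{\hat p_i}{p_i}=1+O(\sqrt{d/n}),\quad\hat p_i\asymp p_i,\quad\hat t\asymp t,\quad\hat\tau\asymp1,\quad|\chi_i|\lesssim1,\quad c\Omega\preceq\hat\Omega\preceq C\Omega.\tag{17}$$
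The last relation holds because both matrices are comparable to $\hat\Sigma_1^{-1}$.

**Step 1: the error is governed by $\hat D$.** Let $F=F[\hat\Omega]$. By (1) and (17), $\operatorname{Tr}F=\hat D$ and $N(F)\lesssim\sqrt{\hat D}$. Since $\sum_i\hat p_i\hat e_i=0$,
$$|\operatorname{Tr}F\Omega|=\hat\tau\,\Big|\sum_i\hat p_i\hat e_i\chi_i\Big|\lesssim W\sqrt{\hat D}.$$
Thus $\Lambda(F)\lesssim(1+W)/\sqrt{\hat D}$, which implies
$$\min\{1,\Lambda(F)\}\lesssim\frac{1+W}{1+W+\sqrt{\hat D}}.\tag{18}$$

**Step 2: $\hat D$ captures $J(n)$.** Let $F_1=\sum_if_iv_iv_i^T$ be the resolvent contrast of the first part of the sample, and let $R$ be its variable from Lemma 20. We claim that
$$\sqrt{J(n)}\lesssim R\,\big(1+W+\sqrt{\hat D}\big).\tag{19}$$
If $Rd/\sqrt{n_1}>cD$, this follows from $\sqrt{J(n)}\le D\sqrt n/d$.

Otherwise Lemma 20 applies. Put $g_i=f_i(1+\hat\omega_i)$, so that $\|g\|\lesssim N(F_1)$ by (17). The last identity in (1) and the relation $\mu_i=\hat\tau\hat\omega_i(1+\chi_i)$ give
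$$\operatorname{Tr}F_1=\sum_ig_i\hat e_i+(\hat t-1)\sum_if_i\hat\omega_i,\qquad\sum_if_i\hat\omega_i=\frac{\operatorname{Tr}F_1\Omega}{\hat\tau}-\sum_ig_i\hat p_i\chi_i .$$
Using $\hat t\hat p_i=1-\hat e_i$, the Cauchy–Schwarz inequality and Lemma 20, we find
$$D\lesssim\operatorname{Tr}F_1\lesssim\|g\|\big(\sqrt{\hat D}+W\big)+t\,|\operatorname{Tr}F_1\Omega|\lesssim R\Big(\sqrt D+\frac d{\sqrt n}\Big)\big(1+W+\sqrt{\hat D}\big).$$
This proves (19).

**Step 3: $\hat D$ captures the large residuals.** We claim that, for an absolute constant $L\ge1$,
$$\sum_{i:\ e_i^2>Ld/n}e_i^2\lesssim J(n)+\hat D.\tag{20}$$
The left side is at most $D$. If $D\ge d^2/(8n)$, then $D\le9J(n)$. If $D\le\hat D$, the claim is also immediate.

In the remaining case $D+\hat D<d^2/(4n)$, so some index $j$ has $e_j^2+\hat e_j^2<d/(4n)\le1/16$. By (17), for every $i$,
$$\frac{1-e_i}{1-\hat e_i}=\frac{tp_i}{\hat t\hat p_i}=\frac{1-e_j}{1-\hat e_j}\cdot\frac{\hat p_j}{p_j}\cdot\frac{p_i}{\hat p_i}=1+O(\sqrt{d/n}).$$
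Hence $|e_i|\le C_1(|\hat e_i|+\sqrt{d/n})$ with an absolute constant $C_1\ge1$. Take $L=4C_1^2$. Every index in the sum in (20) then has $|e_i|\le2C_1|\hat e_i|$, which proves the claim.

**Conclusion.** Since $J(n/L)\le J(n)$, (19) and (20) give $\sqrt{V(n/L)}\lesssim R(1+W+\sqrt{\hat D})$. By (18),
$$\min\{1,\Lambda(F)\}\lesssim R\,(1+W)\,V(n/L)^{-1/2}\qquad\text{on }\mathcal E'.$$
The factor $R(1+W)$ has bounded moments, and $\mathbb P(\mathcal E'^c)^{1/q}\lesssim d^{-1/2}\lesssim V(n/L)^{-1/2}$. Proposition 9 completes the proof. ∎
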